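# Near-Optimal Size-Independent Slowdown on Every Topology with Bounded Switch Buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flows of arbitrary sizes arrive as Poisson processes on fixed routes of a slotted packet network. Shah and Xie showed that, for a suitable slot length, a central controller can give each flow type a mean delay of order #hops × flow-size / gap-to-capacity, whatever the size distribution. We ask for the best guarantee of this form on a given topology with given route loads.

We replace #hops / gap-to-capacity by any vector of per-route slowdowns that satisfies a semidefinite condition on the routing matrix. This requires short enough slots and costs a factor $O(L^2)$, where $L$ is the logarithm of the smaller of #nodes × #routes and longest route / smallest gap. Conversely, if policies with bounded switch buffers can guarantee a slowdown vector for all size distributions, then $O(L^5)$ times that vector satisfies the condition. Within this class our guarantee is therefore optimal up to $O(L^7)$, on all routes at once. In particular, up to the factor $L^2$, the hop count can be replaced by the factorization norm of the routing matrix. On a tree, it can be replaced by a polylogarithm of longest route / smallest gap.

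## 1. Introduction

A datacenter has a single operator, so one controller can decide when each packet enters the network and when each switch forwards it. Shah and Xie [1] asked what delay such a controller can guarantee. For acyclic networks with Poisson arrivals, they bounded the mean delay of flows of size $x$ on route $j$ by
$$C\Big(\frac{x\,d_j}{1-\rho_j}+d_j\Big),\tag{1.1}$$
where $d_j$ is the number of hops and $\rho_j$ is the largest load on the route. The bound holds separately for each route and size. Moreover, the *slowdown*, meaning the coefficient of $x$, does not depend on the size distribution.

The bound charges a route for all its hops, however the routes overlap. This paper keeps both properties and determines the right slowdown up to logarithmic factors, for every topology and admissible load, when switch buffers are bounded.

### 1.1 Related Work

**Insensitive bandwidth sharing.** The slowdown in (1.1) comes from the store-and-forward allocation (SFA), a member of the class of balanced allocations studied by Bonald and Proutière [2]. These allocations are reversible and insensitive to the size distribution [3, 4], and they can be combined with state-dependent admission [5]. Harrison et al. [6] proposed the performance of SFA, a sum of one term per hop, as a baseline. Bounds for proportional fairness in heavy traffic appear in [7].

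**Packet scheduling.** For unit packets, there are schedules of length $O(\text{congestion}+\text{dilation})$ [8]. Rate-regulated sessions can be given delay $O(\text{distance}+1/\text{session rate})$ [9]. In input-queued switches, batching gives a delay that is logarithmic in the switch size and quadratic in the inverse gap [10]. Ameen and Wang [11] recently brought that exponent close to one for uniform traffic. These results do not bound the slowdown under arbitrary flow sizes. For that problem, (1.1) is the best general bound we know of.

**Emulation.** Packet policies that follow a virtual reversible network were developed in [12, 13, 1]. Section 5 uses their approach, in particular the fact that last-come-first-served order is compatible with slots [12, 1]. It also uses pipelining of a fluid schedule, as in [14].

**Factorization norms.** The norm $\gamma_2(A)$ is the least value of $\max_v|u_v|\cdot\max_j|w_j|$ over representations $A_{vj}=\langle u_v,w_j\rangle$. It equals hereditary discrepancy up to logarithmic factors [15]. We borrow from differential privacy the idea of shaping Gaussian noise by a factorization and proving near-optimality through the dual program [16].

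### 1.2 Our Approach

Under SFA, the numbers of flows on the routes are conditionally Poisson, with means proportional to sums of exponential variables, one per hop. We replace these sums by correlated Gaussian variables. A Gaussian mixture alone may violate the capacity constraints in rare states. We add rare jumps, one family per node, which enforce the constraints in every state.

For the converse, we solve a semidefinite program. Its route multipliers determine a hard choice of flow sizes. Its node multipliers determine time-varying prices, which no fast schedule can avoid paying.

### 1.3 Our Contributions

1. We give a delay bound for each route and size that adapts to the routing matrix. It is never worse than (1.1) by more than a constant factor, and cycles are allowed.
2. We prove a converse on every instance, for size-independent guarantees with bounded switch buffers. It also covers policies that know the future.
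3. The ratio between the two bounds does not depend on the flow sizes. It can be bounded independently of the load, and also independently of the size of the network.

### 1.4 Organization

Section 2 gives the model and Section 3 the results. Sections 4 and 5 treat congestion control and scheduling. Section 6 proves the converse, and Section 7 discusses limitations.

## 2. Model and Notation

### 2.1 Routes and Loads

We use the model of [1] without its acyclicity assumption. There are $N$ nodes of unit capacity and $J$ routes. Route $j$ is a sequence of $d_j$ distinct nodes. We put $A_{vj}=1$ if $v\in j$, and $A_{vj}=0$ otherwise.

Flows of type $(j,x)$ have route $j$ and size $x$, where $x$ ranges over a countable set. They arrive as independent Poisson processes with rates $\lambda_{j,x}$ of finite sum. Define
$$\alpha_j=\sum_x x\lambda_{j,x},\qquad f_v=\sum_jA_{vj}\alpha_j,\qquad g_v=1-f_v,\qquad \rho_j=\max_{v\in j}f_v .$$
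We assume $\alpha_j>0$ and $g_v>0$ throughout, and write
$$d=\max_jd_j,\qquad g=\min_vg_v,\qquad L=\ln\big(32\min\{NJ,\ d/g\}\big).$$

### 2.2 Network Dynamics

The designer chooses a slot length $\epsilon$. A flow of size $x$ is cut into $\lceil x/\epsilon\rceil$ packets, and we write $x^\epsilon=\epsilon\lceil x/\epsilon\rceil$. Packets wait at the source until congestion control admits them. In each slot, each node can send one packet, which may take its next hop in the following slot. A packet is *inside* the network from its admission until its last transmission ends. The system starts empty.

### 2.3 Delay and Slowdown

The delay of a flow runs from its arrival to the delivery of its last packet. Let $D^{(j,x)}$ be the limit superior of the average delay of the first $n$ flows of type $(j,x)$.

**Definition 2.1.** A positive vector $s=(s_j)$ is *attainable* for the given routes and loads $\alpha$ if there is a $\beta<\infty$ with the following property. For every $\lambda$ with route loads $\alpha$, some slot length and some policy keep at most $\beta/\epsilon$ packets inside the network and give
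$$D^{(j,x)}\le s_jx+\beta\quad\text{almost surely, for every type.}$$
The policy may depend on $\lambda$ and may know all future arrivals.

Scaling sizes and time by a common factor preserves the loads. So if the property holds for one $\beta$, it holds for every $\beta>0$. The letter $C$ denotes universal constants.

## 3. Main Results

**Definition 3.1.** A vector $s$ is *certified* if $s_j\ge1/(1-\rho_j)$ for all $j$, and there are Euclidean vectors $u_v,w_j$ such that, for all $v$ and $j$,
$$|w_j|\le s_j,\qquad |u_v|^2+\sum_j\frac{\alpha_j}{s_j}\big(A_{vj}-\langle u_v,w_j\rangle\big)^2\le g_v^2 .\tag{3.1}$$

For given $s$, this is a semidefinite feasibility problem in the Gram matrix of the vectors.

**Theorem 3.2.** *Let $s$ be certified and $\beta>0$. For every $\lambda$ with route loads $\alpha$ and all small enough $\epsilon$, there is an online congestion control and scheduling policy that keeps at most $\beta/\epsilon$ packets inside the network and gives, for every type,*
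$$D^{(j,x)}\le x\cdot\min\Big\{400L^2s_j,\ \frac{4d_j}{1-\rho_j}\Big\}+\beta\qquad\text{almost surely.}$$

**Theorem 3.3.** *If $s$ is attainable, then $C\ln^5\!\big(2\min\{J,1/g\}\big)\,s$ is certified.*

Thus every attainable vector is matched within a factor $CL^7$, on all routes simultaneously, by a policy from Theorem 3.2. Explicit certificates give the following bounds.

**Corollary 3.4.** *In Theorem 3.2, the term $400L^2s_j$ can be taken to be at most $CL^2\,\Theta_j/(1-\rho_j)$, for any one of the following choices:*

- *(a) $\Theta_j=\sqrt{d_j}$;*
- *(b) $\Theta_j=1/(1-\rho_j)$;*
- *(c) $\Theta_j=\gamma_2(A)$;*
- *(d) $\Theta_j=\ln^2(2d/g)$, if the nodes form a rooted forest and each route consists of at most two ancestor–descendant paths.*

Case (d) covers a tree with an up queue and a down queue at each vertex, as in [1]. The factor $d_j$ in (1.1) then becomes $\ln^4(2d/g)$, whatever the size of the tree. If the routes are unique shortest paths in a weighted graph on the $N$ nodes, then $\gamma_2(A)=\widetilde O(N^{1/4})$ by [17, 15], and (c) replaces $d_j$ by $\widetilde O(N^{1/4})$.

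*Proof.* For (a), take $u_v=g_ve_v$ and $w_j=\sum_{v\in j}e_v/g_v$. For (b), take all vectors to be zero.

For (c) and (d), suppose that $A=A'+A''$, where both matrices have entries in $\{0,1\}$ and $\sum_jA''_{vj}\alpha_j\le g_v^2/2$. We claim that $s_j=4\max\{1,\gamma_2(A')\}/(1-\rho_j)$ is certified.

Write $A'_{vj}=\langle u^0_v,w^0_j\rangle$ with $|u_v^0|\le1$ and $|w_j^0|\le\gamma_2(A')$. Take orthogonal copies of the space, indexed by $i\ge0$. If $2^{-i-1}<g_v\le2^{-i}$, let $u_v$ be $2^{-i-3/2}u_v^0$ in copy $i$. Let $w_j$ have component $2^{i+3/2}w_j^0$ in each copy with $2^{-i}\ge1-\rho_j$. Then $\langle u_v,w_j\rangle=A'_{vj}$, $|u_v|^2\le g_v^2/2$ and $|w_j|\le s_j$. This proves the claim, and $A''=0$ gives (c).

For (d), put $n=\lfloor\log_2d\rfloor+1$ and $\kappa=g^2/(4n)$. Cut each route into at most $4n$ pieces, each occupying a dyadic interval of depths. A *bundle* is the set of pieces with a given length and top node. Its load is less than one, and each node meets at most $n$ bundles.

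Order each bundle by the depth-first order of its bottom nodes, so that the pieces through any node are consecutive. Divide it greedily into $O(1/\kappa)$ consecutive groups, each a single piece or of load at most $\kappa$. Call a dyadic interval of groups a *block*. Within a bundle, the pieces through $v$ form $O(\log(1/\kappa))$ disjoint blocks and a remainder of load at most $2\kappa$. Put the remainders in $A''$. Each node uses $O(n\log(1/\kappa))$ blocks in all, and each route meets $O(n\log(1/\kappa))$ blocks. The indicator vectors of these sets of blocks show that $\gamma_2(A')=O(\ln^2(2d/g))$. ∎

**Remark 3.5.** Suppose that all $g_v$ equal $g$ and all $\alpha_j\ge g$. If the constant vector with entries $s$ is certified, then $\alpha_js\ge1$. Appending $se_j$ to $w_j$ and $\big((A_{vj}-\langle u_v,w_j\rangle)/s\big)_j$ to $u_v$ shows that $\gamma_2(A)\le\sqrt2\,gs$. So in this regime the best attainable common slowdown is $\gamma_2(A)/g$, up to powers of $L$.

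Theorem 3.2 has a flow-level part and a packet-level part. A *fluid schedule* serves each flow at a time-varying rate, simultaneously on all nodes of its route, until the flow has received $x^\epsilon$. A *stack* is a class of flows in which only the newest flow present may be served.

**Theorem 3.6.** *Let $s$ be certified. For all small enough $\epsilon$, there is an online fluid schedule with the following properties. The flows of each route are divided between at most two stacks. The total rate at each node never exceeds $1-g/16$. Almost surely, the long-run mean sojourn time of type $(j,x)$ is at most $x^\epsilon\min\{400L^2s_j,\,4d_j/(1-\rho_j)\}$.*

**Theorem 3.7.** *There is a number $c=O(N^2J/g^2)$ such that any fluid schedule with the first two properties can be followed online by a packet policy. This policy delivers each flow within $c\epsilon$ of its fluid completion and keeps at most $c$ packets inside the network.*

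Since $c$ does not depend on $\epsilon$ and $x^\epsilon\le x+\epsilon$, these two theorems imply Theorem 3.2.

## 4. Congestion Control: A Gaussian Mixture Allocation

### 4.1 Reversible Rules

A *rule* consists of a positive probability distribution $\pi$ on $\mathbb Z_+^J$, acceptance probabilities $a_j(n)\in(0,1]$, and service rates $\phi_j(n)$. We require $\phi_j(n)=0$ when $n_j=0$, and
$$\pi(n+e_j)\,\phi_j(n+e_j)=\alpha_j\,a_j(n)\,\pi(n).\tag{4.1}$$
For example, SFA with capacities $C_v>f_v$ is a rule with $a\equiv1$ that respects those capacities and has $\mathbb E_\pi n_j=\alpha_j\sum_{v\in j}(C_v-f_v)^{-1}$ [1, Section 4.1].

**Proposition 4.1.** *If $s$ is certified, there is a rule such that, for all $n$, $v$ and $j$,*

1. *$\sum_jA_{vj}\phi_j(n)\le f_v+g_v/2$;*
2. *$\mathbb E_\pi n_j\le320L^2\alpha_js_j$;*
3. *$\sum_jA_{vj}\alpha_j(1-a_j(n))\le g/(32d)$ and $\mathbb E_\pi(1-a_j)\le g/16$.*

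*The same holds for any subset of the routes, with $f_v$ replaced by the load of that subset and with $g_v,g,d,L$ unchanged.*

The proof uses only $f_v+g_v\le1$, so the last sentence needs no separate argument.

### 4.2 A Capacity Inequality

Fix vectors satisfying (3.1), and let $E_{vj}=A_{vj}-\langle u_v,w_j\rangle$. Since $A_{vj}\le g_vs_j$, we have $|E_{vj}|\le2g_vs_j$. Put
$$\tau=16L,\quad h_v=\frac{8L}{g_v},\quad\sigma_j=64Ls_j,\quad r_{vj}=\frac{2h_v^2E_{vj}^2}{\sigma_j},\quad\Delta_{vj}=h_vA_{vj}+r_{vj}.$$
Then
$$h_vA_{vj}\le\frac{\sigma_j}8,\qquad h_v|\langle u_v,w_j\rangle|\le\frac{\sigma_j}8,\qquad h_v|E_{vj}|\le\frac{\sigma_j}4,\qquad0\le\Delta_{vj}\le\frac{\sigma_j}4.\tag{4.2}$$
For a vector $z$ in the space of the $w_j$ and for $G\in\mathbb Z_+^N$, define
$$b_j^\pm(z,G)=3L\sigma_j+\sum_vG_v\Delta_{vj}\pm\langle w_j,z\rangle .$$

A *kernel* for route $j$ is a positive nondecreasing $C^1$ function $k$ on $\mathbb R$ such that $k$ and $k'$ grow at most polynomially and $\ln k(b)$ is a convex function of $e^{-b/\sigma_j}$. Every kernel satisfies
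$$\ln k(b+t)-\ln k(b)\ge y\,\frac{k'(b)}{k(b)}\qquad\text{if }|y|\le\frac{\sigma_j}2\text{ and }t\ge y+\frac{y^2}{\sigma_j}.\tag{4.3}$$
Indeed, for $t=-\sigma_j\ln(1-y/\sigma_j)$ this is the tangent inequality in the variable $e^{-b/\sigma_j}$. That value of $t$ is at most $y+y^2/\sigma_j$, and $k$ is nondecreasing.

**Lemma 4.2.** *Let $k_j^+,k_j^-$ be kernels. Let $\nu>0$ satisfy $\nu(G)=O(e^{-L\sum_vG_v})$ and $\nu(G+e_v)\ge e^{-2L}\nu(G)$ for all $G$ and $v$. Write $\mathbb E_\Psi$ for expectation under the law of $(z,G)$ with density proportional to*
$$\Psi(z,G)=\nu(G)\,e^{-|z|^2/(2\tau)}\prod_je^{-\alpha_jb_j^+}\,k_j^+(b_j^+)\,k_j^-(b_j^-),$$
*and let $\chi_j^\pm=(\ln k_j^\pm)'(b_j^\pm)$. Then $\sum_jA_{vj}\mathbb E_\Psi\chi_j^+\le f_v+g_v/2$ for every $v$.*

*Proof.* The growth conditions make all the integrals below converge. The derivative of $\Psi$ in direction $u_v$ integrates to zero, so
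$$\frac1\tau\,\mathbb E_\Psi\langle u_v,z\rangle=\sum_j\langle u_v,w_j\rangle\,\mathbb E_\Psi(\chi_j^+-\alpha_j-\chi_j^-).\tag{4.4}$$

Now consider the move $(z,G)\mapsto(z-h_vu_v,\,G+e_v)$. It adds $h_vE_{vj}+r_{vj}$ to $b_j^+$. It adds $y+\Delta_{vj}$ to $b_j^-$, where $y=h_v\langle u_v,w_j\rangle$ and
$$y^2/\sigma_j\le2h_v^2A_{vj}/\sigma_j+r_{vj}\le\Delta_{vj}.$$
So (4.3) applies to both kernels. The ratio $R=\Psi(z-h_vu_v,G+e_v)/\Psi(z,G)$ therefore satisfies
$$\ln R\ge-2L-\Big[\frac{h_v^2|u_v|^2}{2\tau}+\sum_j\alpha_jr_{vj}\Big]+h_v\Big[\frac{\langle u_v,z\rangle}\tau+\sum_jE_{vj}(\chi_j^+-\alpha_j)+\sum_j\langle u_v,w_j\rangle\chi_j^-\Big].$$
By (3.1), the first bracket is at most $h_v^2g_v^2/(32L)=2L$. By (4.4), the second has mean $\sum_jA_{vj}\mathbb E_\Psi\chi_j^+-f_v$. A change of variables gives $\mathbb E_\Psi R\le1$, hence $\mathbb E_\Psi\ln R\le0$. The lemma follows because $4L/h_v=g_v/2$. ∎

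Both constructions below take $\pi$ to be a Poisson mixture,
$$\pi(n)=\mathbb E\prod_je^{-\alpha_jT_j}\frac{(\alpha_jT_j)^{n_j}}{n_j!},\tag{4.5}$$
with $T$ a positive random vector. Part 2 of Proposition 4.1 then amounts to $\mathbb ET_j\le5L\sigma_j$. Both start from independent variables $G_v$ with $\mathbb P(G_v=i)\propto e^{-Li}$, so that $\mathbb EG_v\le2e^{-L}$.

### 4.3 Proof of Proposition 4.1 when $e^L=32NJ$

Independently of $G$, take $z\sim\mathcal N(0,\tau I)$ and independent Gamma variables $\Gamma_j$ with unit scale and shape $c_j=1+\alpha_j\sigma_j$. Let $\xi_j=\sigma_j\ln(\Gamma_j/c_j)$. Define $T$ to be $(b_j^++\xi_j)_j$, conditioned on all its coordinates being positive. Put $a\equiv1$ and define $\phi$ by (4.1).

*Capacity.* Let $k_{j,0}(b)=\exp(-c_je^{-b/\sigma_j})$, and for $i\ge1$ let
$$k_{j,i}(b)=\int_0^\infty\frac{t^{i-1}}{(i-1)!}\,k_{j,0}(b-t)\,dt .$$
These functions are Laplace transforms in $e^{-b/\sigma_j}$, hence kernels, and $k_{j,i}'=k_{j,i-1}$. The density of $\xi_j$ is proportional to $e^{\alpha_j\xi}k_{j,0}'(-\xi)$. Integrating out the $\xi_j$ in (4.5) gives
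$$\pi(n)\propto\mathbb E_{z,G}\prod_j\alpha_j^{n_j}e^{-\alpha_jb_j^+}k_{j,n_j}(b_j^+),$$
where $z$ and $G$ have their unconditioned laws. Apply Lemma 4.2 with $k_j^+=k_{j,n_j}$ and $k_j^-=1$. If $n_j\ge1$, then $\phi_j(n)=\mathbb E_\Psi\chi_j^+$. If $n_j=0$, then $\phi_j(n)=0\le\mathbb E_\Psi\chi_j^+$. This proves part 1, and part 3 is trivial.

*Mean.* Before conditioning, Chernoff bounds give
$$\mathbb P(\langle w_j,z\rangle\le-\sigma_j)\le e^{-L},\qquad\mathbb P(\xi_j\le-(L+1)\sigma_j)\le e^{-L}.$$
So the conditioning event has probability at least $1-2Je^{-L}\ge15/16$. Each of $|\langle w_j,z\rangle|$, $\sum_vG_v\Delta_{vj}$ and $(\xi_j)_+\le\sigma_j\Gamma_j/c_j$ has unconditioned mean at most $\sigma_j$. Hence $\mathbb ET_j\le\frac{16}{15}(3L+3)\sigma_j\le5L\sigma_j$. ∎

### 4.4 Proof of Proposition 4.1 when $e^L=32d/g$

A union bound over nodes and routes is no longer available. We first control the columns of $E$.

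*Choice of the $u_v$.* Let $B_{vj}=A_{vj}/(g_vs_j)\in[0,1]$, with rows $B_v$. For $y\in\mathbb R^J$, let $\mathcal Ry$ be the vector $u$ that minimizes
$$|u|^2+\sum_j\alpha_js_j\big(y_j-\langle u,w_j/s_j\rangle\big)^2 .$$
The map $\mathcal R$ is linear, and comparison with $u=0$ gives $|\mathcal Ry|^2\le\sum_j\alpha_js_jy_j^2$. We may take $u_v=g_v\mathcal RB_v$, since this choice minimizes the left side of the second inequality in (3.1). For a unit vector $t\in\mathbb R^N$, Cauchy–Schwarz gives
$$\Big|\sum_vt_v\frac{u_v}{g_v}\Big|^2\le\sum_j\alpha_js_j\,d\sum_vB_{vj}t_v^2\le\frac dg .$$
Therefore $\sum_v\langle u_v/g_v,\,w_j/s_j\rangle^2\le d/g$, and $\sum_vE_{vj}^2/(g_vs_j)^2\le4d/g$. It follows that
$$\sum_v\Delta_{vj}\le\sigma_jd/(4g).\tag{4.6}$$

*The mixture.* Put $\zeta_j^\pm=e^{-b_j^\pm/\sigma_j}$ and
$$V(z,G)=e^L\sum_j\alpha_j\sigma_j(\zeta_j^++\zeta_j^-),\qquad Z(G)=\int e^{-|z|^2/(2\tau)-V(z,G)}\,dz .$$
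Given $G$, let $z$ have density $e^{-|z|^2/(2\tau)-V(z,G)}/Z(G)$. Set $T_j=\eta_j(b_j^+)$, where $\eta_j(b)=\sigma_j\ln(1+e^{b/\sigma_j})$. Using the joint law of $(z,G,n)$ in (4.5), define
$$a_j(n)=\mathbb E\big[\eta_j'(b_j^+)\,\big|\,n\big],\qquad\phi_j(n)=n_j\,\mathbb E\big[(\eta_j'/\eta_j)(b_j^+)\,\big|\,n\big].$$
Substitution in (4.5) verifies (4.1).

*Mean.* The function $V$ is even and convex in $z$. By Prékopa's theorem that marginals of log-concave functions are log-concave, $I(y)=\int e^{-|z|^2/(2\tau)-V(z+y,G)}dz$ is log-concave. It is also even, so it is largest at $0$. Thus
$$\mathbb E[e^{\langle w,z\rangle}\mid G]=e^{\tau|w|^2/2}I(\tau w)/I(0)\le e^{\tau|w|^2/2}$$
for every $w$. In particular,
$$\mathbb E[\zeta_j^\pm\mid G]\le2e^{-3L}\quad\text{for every }G.\tag{4.7}$$
Now $T_j=b_j^++\sigma_j\ln(1+\zeta_j^+)$ and $\mathbb E[z\mid G]=0$. By (4.6) and (4.7), $\mathbb ET_j\le(3L+2)\sigma_j$, which proves part 2.

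*Capacity.* By (3.1), $\sum_j\alpha_j\Delta_{vj}\le h_v+2L\le10L/g$. Apply Jensen's inequality under the law of $z$ associated with $G+e_v$, and then use (4.2) and (4.7):
$$\ln\frac{Z(G+e_v)}{Z(G)}\le e^L\sum_j\alpha_j\sigma_j\big(e^{\Delta_{vj}/\sigma_j}-1\big)\,4e^{-3L}\le\frac{80Le^{-2L}}g\le L .$$
Also $Z(G)\ge Z(0)$. So $\nu(G)=e^{-L\sum_vG_v}/Z(G)$ meets the conditions of Lemma 4.2.

Given $n$, the law of $(z,G)$ is the law in that lemma for the following functions, where $\zeta=e^{-b/\sigma_j}$:
$$k_j^-(b)=\exp(-e^L\alpha_j\sigma_j\zeta),\qquad k_j^+(b)=\eta_j(b)^{n_j}(1+\zeta)^{-\alpha_j\sigma_j}\,k_j^-(b).$$
These are kernels, because $(1+\zeta)^{-1}$ and $\eta_j(b)=\sigma_j\int_0^1(\zeta+t)^{-1}dt$ are decreasing and log-convex in $\zeta$. The lemma gives
$$\sum_jA_{vj}\Big(\phi_j(n)+e^L\alpha_j\,\mathbb E[\zeta_j^+\mid n]\Big)\le f_v+g_v/2\le1 .$$
This proves part 1. Since $1-a_j(n)\le\mathbb E[\zeta_j^+\mid n]$, the same inequality and (4.7) prove part 3. ∎

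### 4.5 The Fluid Schedule

*Proof of Theorem 3.6.* Apply Proposition 4.1 to the routes with $400L^2s_j\le4d_j/(1-\rho_j)$. For the other routes, use SFA with the capacity of node $v$ set to their load plus $g_v/4$. The product of the two rules is a rule whose total rate at $v$ is at most $1-g_v/4$.

Let $\alpha_j^\epsilon=\sum_xx^\epsilon\lambda_{j,x}$, and take $\epsilon$ so small that $\alpha_j^\epsilon\le(1+g/16)\alpha_j$ for all $j$. The schedule has two lanes.

- **Main lane.** Let $n$ count the flows in this lane. An arrival on route $j$ joins it with probability $a_j(n)$. The newest flow of route $j$ in the lane is served at rate $(\alpha_j^\epsilon/\alpha_j)\phi_j(n)$.
- **Overflow lane.** All other flows are scanned from newest to oldest. A flow is served, at rate $g/8$, if its route shares no node with a flow already selected in the scan.

Each lane is a stack on each route. The total rate at a node is at most $(1+g/16)(1-g/4)+g/8\le1-g/16$.

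The main lane is a symmetric queue [3, 4]. Its state lists the flows $i$ of each stack with their types and residual sizes. It has the invariant probability density
$$\pi(n)\prod_i\lambda_{j_i,x_i}/\alpha_{j_i}^\epsilon .$$
Indeed, this density is constant in the residual sizes. By (4.1), for each state and type, the flux of accepted arrivals equals the service flux of the added flow, and hence also the flux of its completions. The empty state has positive mass, so the process regenerates with finite mean cycle length. By Little's law, the time spent in this lane, averaged over all arrivals of type $(j,x)$, is $x^\epsilon\,\mathbb E_\pi n_j/\alpha_j^\epsilon$. This is at most $320L^2s_jx^\epsilon$ on the first group of routes and $4d_jx^\epsilon/(1-\rho_j)$ on the second.

Consider a flow that joins the overflow lane. Let $W(t)$ be the work that joins this lane in the next $t$ time units on routes that meet its own. Whenever the flow is not served, some of this work is served. So its sojourn is at most
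$$\bar D=\inf\{t:\ gt/8\ge x^\epsilon+W(t)\}.$$
By part 3 of Proposition 4.1, the compensator of $W$ grows at rate at most $2d\cdot g/(32d)=g/16$. Optional stopping at $\bar D\wedge t$ gives $\mathbb E\bar D\le16x^\epsilon/g$, conditionally on the past.

In stationarity, an arrival overflows with probability at most $g/16$. By the ergodic theorem for the main lane and the arrivals, overflow adds at most $x^\epsilon$ to the long-run mean sojourn. This also holds from the empty state, which has positive stationary probability. Routes in the second group never overflow, so the theorem follows. ∎

## 5. Scheduling: Emulating the Fluid Schedule

*Proof of Theorem 3.7.* Each time the cumulative service of a stack first reaches a positive multiple of $\epsilon$, *mark* one packet of the flow just served.

Between two service periods of a flow, its stack serves only whole flows, whose sizes are multiples of $\epsilon$. Modulo $\epsilon$, the service intervals of the flow therefore join into one half-open interval of length $x^\epsilon$. So each flow receives exactly $x^\epsilon/\epsilon$ marks, all between its arrival and its fluid completion.

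Put $\kappa=g/16$, $R=\lceil2N/\kappa\rceil$ and $m'=\lceil4J/\kappa\rceil$. Divide time into frames of $m=(R+N)m'$ slots, each consisting of $R+N$ rounds of $m'$ slots. If $k_j$ packets of route $j$ are marked during a frame, then
$$\sum_jA_{vj}k_j\le(1-\kappa)m+2J .$$
Admit these packets at the start of the next frame. Split those of route $j$ into $R$ groups of at most $\lceil k_j/R\rceil$ packets, and send group $r$ over hop $h$ in round $r+h-1$. In one round, a node sends at most
$$\frac{(1-\kappa)m+2J}R+J\le(1-\kappa/2)m'+2J\le m'$$
packets, so the schedule is feasible. Every packet is delivered within $2m$ slots of being marked, and at most $Nm$ packets are inside at any time. Take $c=2Nm$. ∎

## 6. The Converse: Prices from a Semidefinite Program

We now prove Theorem 3.3. Auxiliary symbols in this section are unrelated to those of Sections 4 and 5. Let $s$ be attainable, and let $B_{vj}=A_{vj}/(g_vs_j)$, with rows $B_v$.

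### 6.1 A Price Inequality

Choose $0\le m_j\le\alpha_js_j$ and $\delta_j,\theta_j,t_j>0$. Let $\mathcal N_j$ be independent Poisson processes on $\mathbb R$ with rates $m_j/\delta_j$. Write $\mathbb E_j$ for expectation after a point at time $0$ is added to $\mathcal N_j$.

*Prices* are nonnegative right-continuous processes $y_v(t)$ with $\mathbb E\sup_{[0,1]}y_v<\infty$, where $y_v(t)$ is a fixed function of $\mathcal N$ shifted by $t$. Define
$$U_j(t)=\sum_vB_{vj}y_v(t),\qquad\mathcal C_j=\inf_{t\ge0}\big\{U_j(t)\mathbf 1_{\{t<t_j\}}+\theta_jt\big\}.$$

**Lemma 6.1.** *All prices satisfy*
$$\sum_jm_j\big(\mathbb E_j\mathcal C_j-\theta_j\delta_j\big)\le\sum_v\big(1+(Bm)_v\big)\,\mathbb Ey_v(0).\tag{6.1}$$

*Proof.* On route $j$, let flows of size $\delta_j/s_j$ arrive at the positive points of $\mathcal N_j$. Supply the remaining load $\alpha_j-m_j/s_j$ by independent flows of a small size $x_0$. Take a policy as in Definition 2.1. For the small flows, define $\mathcal C_j^0$ like $\mathcal C_j$, with horizon $1$ and slope $\theta_0$.

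Consider a flow that arrives before time $T$. For each of its packets, evaluate the infimand, shifted to the flow's arrival, at the packet's admission time. The value is at least the infimum, and its linear term is at most the slope times the flow's delay. Multiply by $s_j$ times the data in the packet, and sum over all these packets and flows.

In any interval of length $w$, at most $w+\beta$ data are admitted on routes through $v$. Only prices before time $T+\max\{1,\max_jt_j\}$ are charged. Dividing by $T$ and using the ergodic theorem, we get
$$\sum_jm_j\big(\mathbb E_j\mathcal C_j-\theta_j(\delta_j+\beta)\big)+\sum_j(\alpha_js_j-m_j)\big(\mathbb E\,\mathcal C_j^0-\theta_0(s_jx_0+\beta)\big)\le\sum_v\frac{1+\beta/w}{g_v}\,\mathbb E\sup_{[0,w]}y_v .$$
Let $\beta,x_0\to0$, and then $w\to0$ and $\theta_0\to\infty$. By right-continuity, the right side tends to $\sum_v\mathbb Ey_v(0)/g_v$, and the second sum on the left tends to $\sum_v(f_v/g_v-(Bm)_v)\mathbb Ey_v(0)$. Subtracting gives (6.1). ∎

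As a first application, fix $v\in j$. Let only $m_j$ be positive, and take $\delta_j=1$, $t_j=2$ and $\theta_j=B_{vj}/2$. Use the single price $y_v(t)=\sum_{u\in\mathcal N_j}(1-|t-u|/2)_+$. Then $\mathbb E_j\mathcal C_j\ge B_{vj}$, so (6.1) gives $B_{vj}/2\le2(1+B_{vj}m_j)$. Letting $m_j\to0$ shows that
$$0\le B_{vj}\le4.\tag{6.2}$$

### 6.2 The Semidefinite Program

From now on, let
$$m_j=\min\{1,\alpha_js_j\},\qquad P=5\min\{J,1/g\},\qquad\ell=C_1\ln P,$$
where $C_1$ is a large universal constant. Then $1+(Bm)_v\le P$.

Set aside the routes with $\max_vB_{vj}<1/P$. They contribute at most $1$ to each sum $\sum_jm_jB_{vj}^2$. Until Section 6.5 we omit them, taking $m_j=0$ for them in Lemma 6.1. If no route remains, go directly to Section 6.5. For each remaining route, fix a node $v(j)$ with $B_{v(j)j}\ge1/P$.

Let $M=\operatorname{diag}(m_j)$. For $\Sigma\succeq0$, put $H=(\Sigma+M^{-1})^{-1}$ and $\|z\|_H^2=z^\top Hz$. Choose $\Sigma\succeq0$ to minimize the convex and coercive function
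$$\max_v\Big\{\|B_v\|_H^2+\frac{\ell^2}P\sum_jB_{vj}m_j\Sigma_{jj}\Big\}+\ell^2\max_j\Sigma_{jj}+\frac{\ell^2}J\operatorname{tr}\Sigma .$$
Its subgradients have the form $Q-F$. Here $p$ and $p'$ are probability vectors supported on the maximizing nodes and routes, and
$$\Omega=\sum_vp_vB_vB_v^\top,\quad F=H\Omega H,\quad\bar p=B^\top p,\quad q_j=\ell^2\Big(\frac{m_j\bar p_j}P+p_j'+\frac1J\Big),\quad Q=\operatorname{diag}(q_j).$$
By optimality, $p$ and $p'$ can be chosen so that
$$F\preceq Q,\qquad F\Sigma=Q\Sigma.\tag{6.3}$$

Define $K=\operatorname{tr}(\Omega H)$, $b_j=q_j/m_j$ and $k_j=F_{jj}/m_j^2$. Then
$$K=\operatorname{tr}(FH^{-1})=\operatorname{tr}(Q\Sigma)+\sum_jm_jk_j .$$
This identity and the definition of $Q$ give
$$\Sigma_{jj}\le\frac K{\ell^2},\qquad\|B_v\|_H^2\le2K,\qquad\sum_jm_jk_j\le K,\qquad\sum_jm_jb_j\le3\ell^2,\qquad\bar p_j\le\frac{Pb_j}{\ell^2}.\tag{6.4}$$
For the second inequality, note that the maximum over $v$ in the objective equals its $p$-average, which is at most $K+\operatorname{tr}(Q\Sigma)$.

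**Proposition 6.2.** *If $C_1$ is large enough, then $K<\ell^5$.*

Sections 6.3 and 6.4 prove this by contradiction, so suppose that $K\ge\ell^5$. Since $H\preceq M$, we have $K\le4P$, and hence $\ell^2\le P$. We write $o(\cdot)$ for estimates as $C_1\to\infty$ that are uniform in all other data. Let $\varepsilon_j=k_j+Kb_j/\ell^2$, so that $\sum_jm_j\varepsilon_j\le4K$.

### 6.3 Filtering the Arrivals

Take $\delta_j=b_j/\ell$, so that $\mathcal N_j$ has rate $\ell m_j^2/q_j$. Let $\widetilde{\mathcal N}_j$ be the compensated process. The matrix $Q^{-1}H$ is positive definite and self-adjoint for the inner product given by $H$. So $S_t=e^{-tQ^{-1}H}$ contracts $\|\cdot\|_H$. For a vector $z$ indexed by the routes, define
$$\psi_z^i(t)=\frac{(HS_tz)_i}{m_i},\qquad X_z(t)=\sum_i\int\psi_z^i(|t-u|)\,\widetilde{\mathcal N}_i(du).$$
Let $X_z^\circ$ be the same integral with the additional factor $\operatorname{sgn}(u-t)$. Then $X_z$ is absolutely continuous, with derivative $X^\circ_{Q^{-1}Hz}$.

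**Lemma 6.3.** *The variables $X_z(t)$ and $X_z^\circ(t)$ have mean zero and variance $\ell\|z\|_H^2$. Moreover, for $t\ge0$,*
$$\mathbb E\big(X_z(t)-X_z(0)\big)^2\le2\ell t\,z^\top HQ^{-1}Hz,\qquad|\psi_z^i(t)|\le\|z\|_\infty+\frac{2\sqrt K}\ell\|z\|_H .$$

*Proof.* Differentiating $\|S_tz\|_H^2$ gives
$$\int_0^\infty(HS_tz)^\top Q^{-1}(HS_tz)\,dt=\tfrac12\|z\|_H^2,\tag{6.5}$$
which yields the variances.

Expand $z$ in $H$-orthonormal eigenvectors of $Q^{-1}H$. The processes belonging to different eigenvectors are uncorrelated at all lags. One with eigenvalue $\omega$ has variance $\ell$, and its derivative has variance $\ell\omega^2$. Its increment therefore has variance at most $\ell\min\{4,\omega^2t^2\}\le2\ell\omega t$. Summing proves the increment bound.

Finally, let $z(t)=S_tz$ and $r(t)=(\Sigma Hz(t))_i$. Since $H\Sigma H\preceq H$, we have $|r(t)|\le\sqrt{\Sigma_{ii}}\,\|z\|_H\le\sqrt K\|z\|_H/\ell$. Since $M^{-1}H=I-\Sigma H$,
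$$\psi_z^i=z_i-r,\qquad\dot z_i=-(z_i-r)/b_i.\tag{6.6}$$
Hence $|z_i(t)|\le\|z\|_\infty+\sup|r|$, and the last bound follows. ∎

We also use Bernstein's inequality. If a compensated Poisson integral $X$ has variance at most $\varsigma^2$ and integrand bounded by $\Delta$, then $\mathbb P(|X|>r)\le2\exp\big(-r^2/(2\varsigma^2+2\Delta r/3)\big)$. Consequently $\mathbb E(|X|-r)_+\le3\Delta e^{-3r/(4\Delta)}$ whenever $r\ge3\varsigma^2/\Delta$.

Put $c=K/10$ and $\vartheta=K/(100\ell)$. By Lemma 6.3, (6.2) and (6.4):

- For $z=B_v$, we may take $\varsigma^2=2\ell K$ and $\Delta=3K/\ell$.
- For $z=\Sigma e_j$, both $\|z\|_\infty$ and $\|z\|_H^2$ are at most $K/\ell^2$, so we may take $\varsigma^2=K/\ell$ and $\Delta=3K/\ell^2$.

Therefore
$$\mathbb E(|X_{B_v}|-c)_+=o(K/P),\qquad\mathbb E(|X^\circ_{\Sigma e_j}|-\vartheta)_+=o\big(K/(\ell^2P^2)\big).\tag{6.7}$$

### 6.4 Proof of Proposition 6.2

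By (6.3), $\Omega e_j=z'+z''$, where
$$z'=H^{-1}Q\Sigma e_j,\qquad z''=H^{-1}Fe_j/m_j .$$
Write $X_j'=X_{z'}$ and $X_j''=X_{z''}$. The derivative of $X_j'$ is $X^\circ_{\Sigma e_j}$. Since $FQ^{-1}F\preceq F$, we have $(Hz'')^\top Q^{-1}Hz''\le k_j$. So increments of $X_j''$ over time $t$ have variance at most $2\ell k_jt$.

Take
$$\theta_j=k_j/b_j+3\vartheta,\qquad t_j=P^2b_j,\qquad n=\lceil14\log_2P\rceil .$$
For route $j$, let $[t]$ be $t$ rounded down to a multiple of $2^{-n}t_j$.

**The prices.** Start with $y_v=p_v(c+X_{B_v})_+$. For each point $u$ of each $\mathcal N_j$, and for $u\le t<u+t_j$, add to $y_{v(j)}(t)$ the surcharge
$$P\,\big|X_j''(t)-X_j''(u+[t-u])\big|,$$
where $X_j''$ is computed with the point $u$ removed. By the Mecke formula, the surcharges of route $j$ add at most
$$P\cdot\frac{\ell m_j}{b_j}\cdot t_j\cdot P\sqrt{2\ell k_j2^{-n}t_j}\le2m_j\ell^{3/2}P^{-2}\sqrt{k_jb_j}=o(m_j\varepsilon_j)$$
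to the right side of (6.1). By (6.7), that side is at most
$$c+c\sum_jm_j\bar p_j+o(K).\tag{6.8}$$

Now add a point at time $0$ to $\mathcal N_j$, and keep the notation $X$ for the processes computed without it. Let $\psi=\psi^j_{\Omega e_j}$. Since $\Omega e_j=\sum_vp_vB_{vj}B_v$ and $PB_{v(j)j}\ge1$,
$$U_j(t)\ge c\bar p_j+\psi(t)+X_j'(t)+X_j''([t])\qquad(0\le t<t_j).\tag{6.9}$$
Let $V_j$ be the right side at $t=0$. We bound how far each term can fall.

**The flow's own term.** First, $|\dot\psi^j_{z'}|=|\psi^j_{\Sigma e_j}|\le3K/\ell^2$. Next, $\psi^j_{z''}(0)=k_j$, and (6.6) gives
$$\dot\psi^j_{z''}=-\psi^j_{z''}/b_j-\dot r,\qquad\dot r(t)=-(HS_t\Sigma e_j)^\top Q^{-1}Hz'' .$$
By Cauchy–Schwarz and (6.5), $\int_0^\infty\dot r^2\le k_jK/(2\ell^2)$. Hence
$$\psi^j_{z''}(t)\ge k_je^{-t/b_j}-\sqrt{tk_jK/(2\ell^2)}\ge k_j-\frac{k_j}8-\Big(\frac{k_j}{b_j}+\frac K{\ell^2}\Big)t .$$
As $4K/\ell^2\le\vartheta$, we obtain $\psi(t)\ge\psi(0)-k_j/8-(k_j/b_j+\vartheta)t$.

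**The term $X_j'$.** For $t<t_j$, we have $X_j'(t)\ge X_j'(0)-\vartheta t-W'$, where
$$W'=\int_0^{t_j}\big(|X^\circ_{\Sigma e_j}(u)|-\vartheta\big)_+du .$$
By (6.7), $\mathbb EW'=o(\varepsilon_j)$.

**The term $X_j''$.** Consider the dyadic subintervals $I$ of $[0,t_j]$ with lengths $2^{-i}t_j$, $1\le i\le n$. Let $e(I)$ be the right endpoint of $I$, and let $\Delta_I$ be the increment of $X_j''$ over $I$. For $t<t_j$, the interval from $0$ to $[t]$ is partitioned by at most $n$ of these, each with $e(I)\le t$. Also
$$|\Delta_I|\le\frac{\vartheta e(I)}n+\frac{n\Delta_I^2}{4\vartheta e(I)} .$$
Thus $X_j''([t])\ge X_j''(0)-\vartheta t-W''$, where $W''=\frac n{4\vartheta}\sum_I\Delta_I^2/e(I)$ is summed over all the subintervals. Since $\sum_I|I|/e(I)\le n^2$,
$$\mathbb EW''\le\frac{\ell n^3k_j}{2\vartheta}\le50\,(n/\ell)^3k_j=o(\varepsilon_j).$$

**Times beyond $t_j$.** For $t\ge t_j$, the infimand in $\mathcal C_j$ is at least $\vartheta t_j\ge V_j-V_j^2/(\vartheta t_j)$. The bounds for $z=B_v$ give
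$$(\mathbb EV_j^2)^{1/2}\le\bar p_j\big(c+\sqrt{2\ell K}+3K/\ell\big)\le K\bar p_j .$$
By (6.4), $\mathbb EV_j^2/(\vartheta t_j)\le100Kb_j/\ell^3=o(\varepsilon_j)$.

**Conclusion.** These four estimates and (6.9) give
$$\mathbb E_j\mathcal C_j\ge\mathbb EV_j-\frac{k_j}8-o(\varepsilon_j)=c\bar p_j+\frac{(H\Omega)_{jj}}{m_j}-\frac{k_j}8-o(\varepsilon_j).$$
By (6.4), $\sum_jm_j\theta_j\delta_j\le K/\ell+0.09K$. So the left side of (6.1) is at least
$$c\sum_jm_j\bar p_j+\big(1-\tfrac18-0.09-o(1)\big)K .$$
Since $c=K/10$, this exceeds (6.8) when $C_1$ is large. That contradicts Lemma 6.1. ∎

### 6.5 Proof of Theorem 3.3

Choose vectors $\hat w_j$ with Gram matrix $\Sigma$, and let $\hat u_v=\sum_j(HB_v)_j\hat w_j$. The residuals $\hat E_{vj}=B_{vj}-\langle\hat u_v,\hat w_j\rangle$ equal $(HB_v)_j/m_j$, so
$$|\hat u_v|^2+\sum_jm_j\hat E_{vj}^2=\|B_v\|_H^2\le2\ell^5,\qquad|\hat w_j|^2\le\ell^3 .$$
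Restore the routes that were set aside, with $\hat w_j=0$. This adds at most $1$ to the first expression.

For each route with $\alpha_js_j>1$, and hence $m_j=1$, add a new coordinate in which $\hat w_j$ has entry $1$ and $\hat u_v$ has entry $\hat E_{vj}$. This removes the residuals of that route and leaves the first expression unchanged. With $\Lambda=3\ell^5$, we now have
$$|\hat u_v|^2+\sum_j\alpha_js_j\hat E_{vj}^2\le\Lambda,\qquad|\hat w_j|^2\le\Lambda .$$
The vectors $u_v=g_v\hat u_v/\sqrt\Lambda$ and $w_j=s_j\sqrt\Lambda\,\hat w_j$ satisfy (3.1) for $\Lambda s$. By (6.2), $\Lambda s_j\ge1/(1-\rho_j)$. So $\Lambda s$ is certified, and so is every larger multiple of $s$. ∎

## 7. Discussion

With bounded switch buffers, the size-independent slowdowns of a network are described, up to powers of $L$, by approximate factorizations of its routing matrix. Counting hops gives only one upper estimate. We have not optimized the constants or the exponents, and the improvement over (1.1) is asymptotic in the route length.

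The policy must know the route loads. Its rates are high-dimensional integrals, for which we give no efficient algorithm. Its slots may also have to be shorter than those of [1], by a factor polynomial in $N$, $J$ and $1/g$, and they must be short compared with the mean flow size on each route.

The converse has two restrictions. It concerns guarantees that hold for all size distributions, so a particular distribution may permit smaller delays. It also does not cover policies that store unbounded amounts of data at intermediate switches. We leave open how much such storage can reduce the size-independent slowdown.
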